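# An infeasible predictor-corrector method for monotone complementarity problems, with cube-root complexity under right-hand side noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a monotone linear complementarity problem with $n$ pairs of variables and a centred starting point that dominates a solution. We give a deterministic infeasible predictor-corrector method that reduces the path parameter by a factor $2^L$ with $O(M_*L)$ Newton systems, in exact arithmetic. The index $M_*$ lies between $(n/2)^{1/3}$ and $\sqrt n$. It measures how many pairs are nearly degenerate at the solution, and the method does not need to know it. Convergence is global, and it is Q-quadratic under strict complementarity. If the right-hand side carries independent Gaussian or uniform noise of size $\delta$ relative to the starting point, the expected number of systems is $O((n\log n/\delta)^{1/3}L)$, counted on the event that domination holds. This is below the classical $\sqrt nL$ when $\delta\gg n^{-1/2}\log n$, for arbitrary monotone matrices.

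**Key-words:** infeasible interior points, predictor-corrector methods, linear complementarity, proximal point methods, smoothed complexity

## 1 Introduction

Let $K$ be a positive semidefinite $m\times m$ matrix, not necessarily symmetric, and let $q$ be a data vector. We look for $p\in[-1,1]^m$ such that $(q-Kp)_i$ is positive only if $p_i=1$ and negative only if $p_i=-1$. When $A$ is a discrete gradient, $K$ is a multiple of $AA^T$ and $q=Az$, this is the dual of total variation denoising of the image $z$. Let $y=(u,v)$ collect the positive and negative parts of $q-Kp$, and let $s=(s_1,s_2)=(e-p,e+p)$, where $e=(1,\dots,1)^T$. The problem becomes

$$s_1+s_2=2e,\qquad u-v+\tfrac12K(s_2-s_1)=q,\qquad ys=0,\qquad y,s\ge0. \tag{1}$$

This is a monotone linear complementarity problem, as are all linear and convex quadratic programs.

For this class, Pola and Sagastizábal [1, Theorem 9] analyse an infeasible predictor-corrector method started from a point that dominates a solution. They prove a bound of $O(n\sqrt nL)$ iterations, with two Newton systems each and $L=\log_2(\mu_0/\mu_\infty)$. They also prove global convergence, and a quadratic rate under strict complementarity. Potra [2] obtains $O(nL)$ iterations. The best general order known to us is $O(\sqrt nL)$, attained from a feasible start by Ye and Anstreicher [3] and through a homogeneous model by Ye [4].

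We keep the domination hypothesis and the two convergence properties of [1], and we prove the following bounds.

- The method solves $O(M_*L)$ Newton systems, where $M_*\le\sqrt n$ on every instance. Suppose that in all but $k$ pairs of the dominated solution, one variable is at least $\gamma$ times its starting value. Then $M_*=O(\sqrt k+(n/\gamma)^{1/3})$.
- Suppose that every component of the right-hand side has independent Gaussian or uniform noise of relative size $\delta$, as defined in §5. On the event that domination holds, the expected number of systems is $O((n\log n/\delta)^{1/3}L)$. An exact solution is found within the same bound, with $\log(n/\delta)$ in place of $L$.

No assumption is made on symmetry, rank or strong monotonicity. We do not lower the worst-case exponent $1/2$.

Bounds below $\sqrt n$ are known under structural assumptions, such as small rank [5], unit-capacity flows [6] and M-matrices [7]. They are also known for some convex problems at low accuracy [8, 9]. The probabilistic analyses of linear programming in [10, 11] control $L$ but retain the factor $\sqrt n$, and the smaller "anticipated" bounds of [12] are heuristic. We know of no earlier smoothed bound with exponent below $1/2$ for general monotone problems. Jiang, Kyng and Zöcklein [13] solve linear programs in matrix multiplication time by inverting a full matrix at each long step. We count systems with one right-hand side, and we do not improve their time for dense data.

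Several ingredients are borrowed. Our neighbourhood interpolates between the logarithmic barrier and the inverse barrier of Carroll [14]. The corrector is a proximal point iteration [15] with an anchor, as in Halpern [16], and it is tracked by the self-concordance argument of [17]. Charging short steps to an energy is the idea behind the exponent $1/3$ in [8]. The anti-concentration estimate of §5 is a continuous analogue of the isolation arguments in [18].

Section 2 describes the method. Its complexity is established in §3 and its local rate in §4. Noisy data are treated in §5.

Products, quotients, inequalities and scalar functions of vectors act componentwise, and $x_+=\max(x,0)$. For $\beta>0$ we write $\langle x,v\rangle_\beta=\sum_j\beta_jx_jv_j$, and $\|\cdot\|_\beta$ is the associated norm.

## 2 An infeasible predictor corrector algorithm

Given $Q,R\in\mathbb R^{n\times n}$ and $h\in\mathbb R^n$, the problem is to find $(y,s)$ with

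$$ys=0,\qquad Qy+Rs=h,\qquad y,s\ge0. \tag{LCP}$$

We assume monotonicity:

$$Qd_y+Rd_s=0\ \Longrightarrow\ d_y^Td_s\ge0. \tag{2}$$

A *Newton system* prescribes $Qd_y+Rd_s$ and $\rho d_y+d_s$ for some vector $\rho>0$. By (2), it has a unique solution.

The starting point satisfies $y^0,s^0>0$ and $y^0s^0=\mu_0e$. It *dominates* a solution $(y^*,s^*)$, meaning that $y^*\le y^0$ and $s^*\le s^0$. In [1] the products lie between $\nu\mu_0$ and $\mu_0/\nu$. Such a start is made centred by raising $s^0$ to $\mu_0/(\nu y^0)$, which preserves domination.

Dividing $y,s,\mu$ by $y^0,s^0,\mu_0$ preserves (2). We therefore take $y^0=s^0=e$ and $\mu_0=1$, and we put $b=h-Qe-Re$.

**Definition 1.** Let $\ell^*=y^*+s^*\in[0,1]^n$. The *degeneracy index* $M_*$ is the smallest real $M\ge1$ such that

$$\sum_{j=1}^n\frac1{1+M\ell_j^*}\le M^2 .$$
□

The inequality then holds for every $M\ge M_*$. The sum lies between $n/(2M)$ and $n$, so $(n/2)^{1/3}\le M_*\le\sqrt n$. If $\ell^*_j\ge\gamma$ for all but $k$ indices, with $0<\gamma\le1$, the sum is at most $k+n/(M\gamma)$. Hence

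$$M_*\le\max\{\sqrt{2k},\,(2n/\gamma)^{1/3}\}. \tag{3}$$

We use an absolute constant $\epsilon\le1/9$, with $1/\epsilon$ an integer. Its value is fixed after Lemma 7.

**Definition 2.** For $\mu\in(0,1]$ and an integer $M\ge n^{1/3}$, set

$$G=\frac{n\mu}{\epsilon},\qquad U=\frac{\epsilon^5G}{M^2},\qquad \varphi(x)=\frac{U}{x(1+Mx)}\quad(x>0).$$

- If $\ell=\max(y,s)>0$, the *deficit* of $(y,s,\mu)$ is $c=(\varphi(\ell)-\min(y,s))_+$. Adding $c_j$ to the smaller variable of each pair, or to $s_j$ in case of a tie, gives the *interior point* $(\bar y,\bar s)>0$.
- The neighbourhood $\mathcal N_M(\theta)$ consists of the triplets with $\ell>0$ and
$$Qy+Rs=h-\mu b,\qquad y^Ts\le\theta G,\qquad c^T(e+\ell)\le\theta G.$$
- To *orient* a point is to exchange $y_j$ with $s_j$, and the $j$th column of $Q$ with that of $R$, wherever $y_j<s_j$. □

Orientation preserves (2), $b$ and $\ell^*$. Since $\varphi$ decreases as $M$ grows, $\mathcal N_M(\theta)$ grows with $M$.

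We now describe the corrector at an oriented point $(y,s,\mu)\in\mathcal N_M(1)$. The quantities $G,U,\varphi,c$ remain fixed during the correction. For $x>0$ define

$$W(x)=\frac Ux\Big(e-\frac{x}{\epsilon y}\Big)_+^3,\qquad \pi=\varphi+W,\qquad \beta=\epsilon\Big(\varphi(y)+\frac{c}{e+y}\Big),$$

$$\kappa(x)=-\pi'(x),\qquad \rho(x)=\kappa(x)+(M+1)\beta .$$

Let $T=M/\epsilon^2$ and $f=s-\varphi(y)-\beta(e-y)$. For $t\in[0,T]$, the corrector follows the solution $(x(t),\sigma(t))$, with $x>0$, of

$$\begin{aligned}
Qx+R\sigma&=h-\big(1-\tfrac t{2T}\big)\mu b,\\
\sigma&=\pi(x)+\beta(e-x)-M\beta\,(x-z(t))+\big(1-\tfrac tT\big)f .
\end{aligned} \tag{4}$$

The proximal centre $z(t)$ is continuous, and it is affine between consecutive integers. We set $z(0)=y$, and $z(k+1)$ is the computed approximation of $x(k)$. At $t=0$ the solution is $(y,s)$.

Steps are measured in the local norm

$$\|d\|_x=\Lambda\Big(\frac1U\sum_j\rho_j(x_j)d_j^2\Big)^{1/2},\qquad \Lambda=96\,\epsilon^{-3}.$$

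The following procedure carries an approximation $\hat x$ of $x(t)$ to a later time $t'$.

**Procedure TRACK$[t,t']$**

1. Set $\tilde x_j=\hat x_j+z_j(t')-z_j(t)$ if $\kappa_j(\hat x_j)\le(M+1)\beta_j$, and $\tilde x_j=\hat x_j$ otherwise.
2. If $\tilde x>0$, linearize (4) at $\tilde x$ for the time $t'$, and solve the resulting Newton system for $(x^+,\sigma^+)$.
3. If $\tilde x>0$ and $\|x^+-\tilde x\|_{\tilde x}\le10^{-2}$, *accept*: set $(\hat x,\hat\sigma)=(x^+,\sigma^+)$. Otherwise *reject*: call TRACK on the two halves of $[t,t']$, in order. □

**Proximal Predictor-Corrector algorithm (PPC)**

STEP 0. Choose $\mu_\infty\in[0,1)$. Set $y=s=e$, $\mu=1$ and $M=\lceil n^{1/3}\rceil$.

STEP 1 **(width).** Orient the point. Double $M$ as often as needed to obtain

$$\sum_j\frac1{1+My_j}\le\epsilon^{-3}M^2. \tag{5}$$

STEP 2 **(correction).** Set $\hat x=y$. For $k=0,\dots,T-1$, set $z(k+1)=\hat x$ and call TRACK$[k,k+1]$. Replace $(y,s,\mu)$ by $(\hat x,\hat\sigma,\mu/2)$.

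STEP 3 **(prediction).** Orient the point, compute $\bar s$, and solve

$$\bar s\,d_y+y\,d_s=-ys,\qquad Qd_y+Rd_s=\mu b. \tag{6}$$

STEP 4 **(update).** Take the smallest $\tau\in\{1,\frac12,\frac14,\dots\}$ with $\tau\ge\mu$ for which

$$\big(y+(1-\tau)d_y,\ s+(1-\tau)d_s,\ \tau\mu\big)\in\mathcal N_M(1).$$

This triplet is the next iterate. If its parameter is at most $\mu_\infty$, return its interior point. Otherwise go to STEP 1. □

Two features explain the bound. First, $\varphi$ behaves like $x^{-2}$ for $x\ge1/M$. The usual estimate on $\bar s^Ty^*$ therefore controls the squares of the ratios $y_j^*/y_j$ for such components, and this allows a Euclidean proximal term. Second, the displacement between consecutive integer times may be large in the local norm, but most of it repeats the previous displacement. Only the remainder forces short steps, and the remainders satisfy a telescoping inequality.

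## 3 Polynomial complexity and global convergence

For $0<\mu\le1$, put

$$y^\mu=\mu e+(1-\mu)y^*,\qquad s^\mu=\mu e+(1-\mu)s^*.$$

These vectors are positive and nondecreasing in $\mu$, and $(y^*,s^*)\le(y^\mu,s^\mu)\le(e,e)$. They satisfy $Qy^\mu+Rs^\mu=h-\mu b$ and $(y^\mu)^Ts^\mu\le n\mu$. By (2), every pair with $Qy+Rs=h-\mu b$ satisfies

$$y^Ts^\mu+s^Ty^\mu\le y^Ts+n\mu. \tag{7}$$

**Lemma 3.** *Let $(y,s,\mu)\in\mathcal N_M(1)$ be oriented. Then*

$$y^T\bar s\le2G,\qquad y^Ts^\mu+\bar s^Ty^\mu\le3G. \tag{8}$$

*If $M\ge M_*$, then (5) holds.*

**Proof.** Since $\bar s=s+c$, (8) follows from (7) and Definition 2.

Next, $\varphi(y)\le\bar s\le y+c$, so

$$\varphi(y)^T\ell^*\le\bar s^Ty^*+(y+c)^Ts^*\le4G.$$

Moreover, $\varphi(y_j)\ge UM/(1+My_j)^2$. Let $X$ be the sum in (5). The Cauchy-Schwarz inequality gives

$$X^2\le\sum_j\frac{1+M\ell^*_j}{(1+My_j)^2}\ \sum_j\frac1{1+M\ell_j^*}\le(X+4\epsilon^{-5}M^2)M^2 .$$

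Thus $X\le(1+2\epsilon^{-5/2})M^2\le\epsilon^{-3}M^2$. □

**Analysis of the corrector step.** Fix an oriented point of $\mathcal N_M(1)$ that satisfies (5). With $\psi(x)=(M+1)\beta x-\pi(x)$, the second equation in (4) has the form $\sigma=F(t)-\psi(x)$, and $\psi'=\rho$.

We first check that the path exists. The affine relation in (4) is monotone, and $x+\sigma$ takes every value on it. Hence it is maximal monotone. Each $\psi_j$ is an increasing bijection from $(0,\infty)$ onto $\mathbb R$ with $\psi_j'\ge\beta_j$, so $\psi$ is maximal and strongly monotone.

The sum of two maximal monotone operators is maximal if the domain of one meets the interior of the domain of the other [19]. Here $y^{\mu'}$, with $\mu'=(1-t/2T)\mu$, is such a common point. The sum is also strongly monotone, so (4) has exactly one solution for each $t$. By the implicit function theorem, this solution is $C^1$ on each interval $[k,k+1]$.

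**Lemma 4.** *For each component and each $x>0$, the following hold.*

*(i) Either $\pi(x)\ge U/(8x)$ or $M\beta\ge\epsilon^3U/(8x^2)$. In both cases, $\rho(x)\ge\epsilon^3U/(8x^2)$.*

*(ii) $0\le\pi''(x)\le12U/x^3$ and $|(\ln\rho)'(x)|\le\Lambda\sqrt{\kappa(x)/U}$.*

**Proof.** If $x\le\epsilon y/2$, then $W\ge U/(8x)$. If $x\le1/M$, then $\varphi\ge U/(2x)$. In the remaining case,

$$M\beta\ge\frac{\epsilon U}{y(y+1/M)}\ge\frac{\epsilon^3U}{6x^2}.$$

Since $x\pi(x)$ is nonincreasing, we have $\kappa\ge\pi/x$. This proves (i).

For (ii), let $u=(1-x/(\epsilon y))_+$. Differentiation gives

$$0\le\varphi''\le\frac{6\varphi}{x^2},\qquad -W'=\frac{Uu^2(3-2u)}{x^2},\qquad W''=\frac{Uu(6-6u+2u^2)}{x^3}.$$

Both $\varphi$ and $Uu/x$ are at most $U/x$, and both are at most $\sqrt{\kappa U}$. Hence $\pi''\le12x^{-2}\min\{U/x,\sqrt{\kappa U}\}$. The last assertion follows from $|\rho'|=\pi''$ and (i). □

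Let $d\ne0$ with $\|d\|_x\le1$. By (i), $\|d/x\|_2<\|d\|_x$, so $x+d>0$. By (ii), $|(\rho^{-1/2})'|\le\Lambda/(2\sqrt U)$, and therefore

$$\Big|\sqrt{\rho_j(x_j)/\rho_j(x_j+d_j)}-1\Big|\le\tfrac12\|d\|_x. \tag{9}$$

**Lemma 5.** *Let $x^+$ result from a Newton step for (4) at time $t$, starting from $x>0$.*

*(i) If $\|x(t)-x\|_x\le1$, then $\|x^+-x(t)\|_x\le\|x(t)-x\|_x^2$.*

*(ii) If $\|x^+-x\|_x\le1/4$, then $\|x(t)-x\|_x\le2\|x^+-x\|_x$.*

**Proof.** Let $r=\|x'-x\|_x\le1$. Define $\Phi(x')=x''$, where $(x'',\sigma'')$ satisfies the first equation of (4) and

$$\sigma''=F(t)-\psi(x')-\rho(x)(x''-x').$$

Then $\Phi(x)=x^+$, and $x'$ is a fixed point of $\Phi$ exactly when $x'=x(t)$. Integrating (9), we find that $\xi=\psi(x')-\psi(x)-\rho(x)(x'-x)$ satisfies

$$|\xi|\le\frac{r/2}{1-r/2}\,\rho(x)|x'-x|\le r\rho(x)|x'-x|.$$

Since $\sigma''-\sigma^+=-\xi-\rho(x)(x''-x^+)$, monotonicity gives $\|\Phi(x')-x^+\|_x\le r^2$. This proves (i).

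Under the hypothesis of (ii), the same estimate shows that $\Phi$ maps the ball of radius $2\|x^+-x\|_x$ about $x$ into itself. Brouwer's theorem places $x(t)$ in that ball. □

Put $w(t)=x(t)-z(t)$ and

$$\omega(t)=\frac{\Lambda^2}U\Big(\sum_j\kappa_j(x_j(t))\,\dot x_j^2+M\|\dot w\|_\beta^2\Big).$$

We call $\hat x$ *accurate at $t$* if $\|\hat x-x(t)\|_{x(t)}\le5\cdot10^{-4}$.

**Lemma 6.** *Consider a call of TRACK on $I=[t,t']$.*

*(i) An accepted point is accurate at $t'$.*

*(ii) If $\hat x$ is accurate at $t$ and $|I|\int_I\omega\le10^{-6}$, the call accepts.*

*Consequently, STEP 2 ends after at most $T+4\cdot10^6\int_0^T\omega$ calls.*

**Proof.** For an accepted point, Lemma 5 gives $\|x(t')-\tilde x\|_{\tilde x}\le0.02$ and $\|x^+-x(t')\|_{\tilde x}\le4\cdot10^{-4}$. Then (i) follows from (9).

In (ii) we have $\int_I\sqrt\omega\le10^{-3}$. By Lemma 4(ii) and (9), the numbers $\rho_j(\hat x_j)$ and $\rho_j(x_j(\theta))$, $\theta\in I$, are within a factor $1.002$ of each other. We distinguish the two cases in the definition of $\tilde x$.

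- If component $j$ is extrapolated, then $\rho_j(x_j(t'))\le4.01M\beta_j$ and
$$\tilde x_j-x_j(t')=\hat x_j-x_j(t)-\int_I\dot w_j.$$
- Otherwise, $\rho_j(x_j(t'))\le2.01\,\kappa_j(x_j(\theta))$ for all $\theta\in I$, and
$$\tilde x_j-x_j(t')=\hat x_j-x_j(t)-\int_I\dot x_j.$$

It follows that

$$\|\tilde x-x(t')\|_{x(t')}\le5.01\cdot10^{-4}+2.01\int_I\sqrt\omega<3\cdot10^{-3}.$$

Thus $\tilde x>0$ and, by (9), $\|x(t')-\tilde x\|_{\tilde x}\le4\cdot10^{-3}$. By Lemma 5(i), the Newton step has length below $10^{-2}$.

Since $\omega$ is bounded on each unit interval, the recursion terminates. Rejected intervals of length $2^{-i}$ have disjoint interiors, and each carries an integral of $\omega$ larger than $2^i10^{-6}$. Summing over $i$ gives at most $2\cdot10^6\int_0^T\omega$ rejections. Each rejection creates two calls. □

It remains to estimate $\int\omega$. This integral will be bounded by a function of the final point alone, namely

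$$E(x,\sigma)=f^T(y-x)+\frac\mu2\big[(e-y^*)^T(\sigma-s)+(e-s^*)^T(x-y)\big]+\frac{n\mu^2}4 .$$

The next lemma will be applied both to the exact final point and to the computed one.

**Lemma 7.** *Suppose that $x>0$, $Qx+R\sigma=h-\frac\mu2b$, and*

$$\sigma=p+\beta(e-x-v),\qquad \tfrac12\pi(x)\le p\le\pi(x).$$

*Let $r=\|v\|_\beta/\sqrt{\epsilon G}$, and let $c'$ be the deficit of $(x,\sigma,\mu/2)$. There is an absolute constant $C\ge1$, independent of $\epsilon$, such that*

$$x^T\sigma\le C(1+r^2)\epsilon G,\qquad c'^T(e+\max(x,\sigma))\le C(1+r^2)\epsilon G,\qquad E(x,\sigma)\le C(1+r^2)G.$$

**Proof.** Introduce

$$a=\frac{\|x\|_\beta}{\sqrt{\epsilon G}},\qquad g=\frac{x^T\sigma}{\epsilon G},\qquad P=\frac{\bar s^Tx+p^Ty}{G}.$$

We have $\beta\le\epsilon(\bar s+c)$ and $\sum_jy_j^2\varphi(y_j)\le nU/M\le G$. Together with (8) and the Cauchy-Schwarz inequality, these give

$$\|y\|_\beta^2\le2\epsilon G,\qquad \|y^\mu\|_\beta^2\le4\epsilon G,\qquad c^Tx\le aG,\qquad \beta^Tx\le\epsilon\bar s^Tx+a\epsilon G. \tag{10}$$

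We derive three inequalities between $a$, $g$ and $P$.

First, if $x_j\ge\epsilon y_j$, then $W_j(x_j)=0$ and $x_jp_j\le\epsilon^{-1}U/(1+My_j)$. By (5), these terms add up to at most $\epsilon G$. The other terms satisfy $x_jp_j\le\epsilon y_jp_j$. Expanding $x^T\sigma$, we obtain

$$g\le1+P+a-a^2+ar. \tag{11}$$

Second, the point $\frac12(y+y^*,s+s^*)$ satisfies the same linear equations as $(x,\sigma)$. By (2) and (8),

$$x^T(s+s^*)+\sigma^T(y+y^*)\le2x^T\sigma+2G.$$

The left side is at least $PG-c^Tx-\langle x+v,y+y^*\rangle_\beta$. Hence (10) yields

$$P\le2\epsilon g+2+a+4\epsilon(a+r)\le2\epsilon g+2+2a+r. \tag{12}$$

Third, (7) at the parameter $\mu/2$ gives, with (10),

$$0\le x^Ts^{\mu/2}+(p+\beta)^Ty^{\mu/2}\le(g+1+2a+2r)\epsilon G. \tag{13}$$

From (11) and (12),

$$(1-2\epsilon)g\le3+r+(3+r)a-a^2.$$

Using the lower bound on $g$ contained in (13), we get $a^2\le4+3r+(5+r)a$, so $a\le8+r$. Consequently $g$ and $P$ are at most an absolute multiple of $1+r^2$. This proves the first assertion.

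At the parameter $\mu/2$, the function $\varphi$ is halved. Put $\tilde c=(\varphi(x)/2-\sigma)_+$, so that $\tilde c\le\beta(x+v-e)_+$. Since $(u-1)_+\le\min\{u^2,|u|\}$ for real $u$,

$$\tilde c^{\,T}(e+x)\le2(a+r)^2\epsilon G.$$

If $\sigma_j\le x_j$, then $c'_j=\tilde c_j$. If $\sigma_j>x_j$, then $\sigma_jc'_j\le x_j\tilde c_j$, because $u\varphi(u)$ decreases. In that case also $c'_j\le\tilde c_j$. The second assertion follows.

Finally, $f^Ty\le y^Ts+\|y\|^2_\beta\le2G$. From $-f\le c+\beta$ we get $-f^Tx\le(2a+P)G$. We also have $0\le\frac\mu2(e-y^*)\le y^{\mu/2}$ and $0\le\frac\mu2(e-s^*)\le s^{\mu/2}$. Thus (10) and (13) give

$$\frac\mu2\big[(e-y^*)^T\sigma+(e-s^*)^Tx\big]\le(g+1+4a+4r)\epsilon G.$$

The remaining terms of $E$ add up to at most $e^Tc+n\mu\le2G$. This proves the last assertion. □

From now on we fix $\epsilon=1/\lceil40C\rceil$.

**Lemma 8.** *STEP 2 solves $O(M)$ Newton systems and returns a point of $\mathcal N_M(1/2)$.*

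**Proof.** Differentiate the first equation of (4), and use $b=-Q(e-y^*)-R(e-s^*)$. By (2),

$$\Big(\dot x+\frac\mu{2T}(e-y^*)\Big)^T\Big(\dot\sigma+\frac\mu{2T}(e-s^*)\Big)\ge0.$$

The second equation gives $-\dot\sigma=(\kappa+\beta)\dot x+M\beta\dot w+f/T$. Substitute this expression in the term $\dot x^T\dot\sigma$ and integrate:

$$\int_0^T\Big(\sum_j\kappa_j\dot x_j^2+M\langle\dot x,\dot w\rangle_\beta\Big)dt\le\frac{E(x(T),\sigma(T))}T. \tag{14}$$

Write $w_k=w(k)$, $\Delta_k=w_{k+1}-w_k$ and $\xi_k=z(k+1)-x(k)$. Since the computed points are accurate, $M\|\xi_k\|_\beta^2\le U$. On $[k,k+1]$ we have $\dot z=w_k+\xi_k$. Hence

$$\begin{aligned}
\int_k^{k+1}\langle\dot x,\dot w\rangle_\beta
&=\int_k^{k+1}\|\dot w\|_\beta^2+\langle w_k+\xi_k,\Delta_k\rangle_\beta\\
&\ge\int_k^{k+1}\|\dot w\|_\beta^2-\tfrac34\|\Delta_k\|_\beta^2+\tfrac12\|w_{k+1}\|_\beta^2-\tfrac12\|w_k\|_\beta^2-\|\xi_k\|_\beta^2 .
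\end{aligned}$$

Here $\|\Delta_k\|_\beta^2\le\int_k^{k+1}\|\dot w\|^2_\beta$, and $w_0=0$. Summing over $k$ and using (14), we obtain

$$\frac U{4\Lambda^2}\int_0^T\omega+\frac M2\|w_T\|_\beta^2\le\frac{E(x(T),\sigma(T))}T+TU.$$

Apply Lemma 7 with $p=\pi(x(T))$ and $v=Mw_T$. Since $T^2U=\epsilon G$, the last inequality becomes

$$\frac{TU}{4\Lambda^2G}\int_0^T\omega+\frac{r^2}{2\epsilon}\le2C(1+r^2).$$

Our choice of $\epsilon$ forces $r\le1$, and then $\int_0^T\omega\le16C\Lambda^2\epsilon^{-3}M$. Lemma 6 gives the bound $O(M)$.

We turn to the computed final point. Let $\tilde x$ be the origin of the last Newton step and put $\theta=(\hat x-\tilde x)/\tilde x$, so that $\|\theta\|_2\le10^{-2}$. By Taylor's formula and Lemma 4(ii),

$$\hat\sigma=\pi(\hat x)-\chi+\beta\big(e-\hat x-M(\hat x-z(T))\big),\qquad 0\le\chi\le7U\theta^2/\hat x.$$

On the components where $\pi_j(\hat x_j)\ge U/(8\hat x_j)$, we have $\chi_j\le\pi_j(\hat x_j)/2$. There we absorb $\chi_j$ in $p_j$.

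On the other components we absorb $\chi_j/\beta_j$ in $v_j$. By Lemma 4(i), the sum of $\chi_j^2/\beta_j$ over these components is at most $\epsilon^{-3}MU\le\epsilon G$. Moreover, $\|M(\hat x-x(T))\|_\beta^2\le MU\le\epsilon G$.

Thus Lemma 7 applies to $(\hat x,\hat\sigma)$ with $r\le3$. Its gap and its weighted deficit are at most $10C\epsilon G\le G/4$, which is half the value of $G$ at the parameter $\mu/2$. □

**Analysis of the predictor step.** By Lemma 8, the value $\tau=1$ is admissible in STEP 4. The update is therefore well defined, and it does not increase $\mu$. Nothing more is needed for the complexity bound. We denote the iterates by $(y^k,s^k,\mu_k)$.

**Theorem 9.** *Assume (2), and let the centred starting point dominate a solution. Each iteration of (PPC) solves $O(M_*)$ Newton systems and gives $\mu_{k+1}\le\mu_k/2$. The interior points $(\bar y^k,\bar s^k)$ are bounded, and*

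$$(\bar y^k)^T\bar s^k\le\frac{2n\mu_k}\epsilon,\qquad \|(\bar y^k,\bar s^k)-(y^k,s^k)\|_1\le\frac{n\mu_k}\epsilon,\qquad Qy^k+Rs^k=h-\mu_kb. \tag{15}$$

**Proof.** Initially $\varphi(1)\le1$, so $(e,e,1)\in\mathcal N_M(1)$. Doubling $M$ preserves membership. By Lemma 3, $M$ is doubled only when $M<M_*$. Hence, throughout the run,

$$M\le\max\{\lceil n^{1/3}\rceil,\,2M_*\}\le3M_*.$$

The cost and the decrease of $\mu$ follow from Lemma 8 by induction. Finally, (15) follows from (8) and Definition 2. Since $y^\mu,s^\mu\ge\mu e$, (8) also gives $e^T(\bar y^k+\bar s^k)\le3n/\epsilon$. □

The estimates (15) control sums, whereas the neighbourhood in [1] controls each product. After $\lceil\log_2n\rceil$ further iterations, each product and each deficit is $O(\mu_\infty)$.

## 4 Asymptotic rate of convergence

Suppose now that (LCP) has a solution $(y^\diamond,s^\diamond)$ with $y^\diamond+s^\diamond>0$. It need not be dominated. In this section the implied constants may depend on the problem. The argument adapts the usual separation into large and small variables [1, 3].

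**Lemma 10.** *In STEP 3, for $\mu$ small enough, $y=\Theta(1)$, $s=O(\mu)$, $d_y=O(\mu)$ and $s+d_s=O(\mu^2)$.*

**Proof.** By (8), $y$ and $\bar s$ are bounded. Also $c=O(\mu)$ and $\mu\le1/2$. Apply (2) to the difference between $(y,s)$ and $\mu(e,e)+(1-\mu)(y^\diamond,s^\diamond)$. This gives

$$y^Ts^\diamond+\bar s^Ty^\diamond=O(\mu).$$

On the other hand, $y_j\bar s_j\ge U/(1+My_j)=\Omega(\mu)$.

If $s^\diamond_j>0$, then $y_j=O(\mu)$ and $\bar s_j\le y_j+c_j=O(\mu)$. This contradicts the lower bound when $\mu$ is small. Hence $s^\diamond=0$ and $y^\diamond>0$ in the current orientation. It follows that $y=\Theta(1)$, $\bar s=\Theta(\mu)$ and $s=O(\mu)$.

Let $D=\bar s/y=\Theta(\mu)$. By (6), $s+d_s=-Dd_y$ and

$$Q(y+d_y-y^\diamond)+R(-Dd_y)=0. \tag{16}$$

Monotonicity gives $\|d_y\|_D\le\|y-y^\diamond\|_D$. Thus $d_y=O(1)$, $d_s=O(\mu)$ and $Qd_y=\mu b-Rd_s=O(\mu)$. We can therefore write $d_y=u+v$ with $Qu=0$ and $v=O(\mu)$.

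Adding any multiple of $u$ to the first vector in (16) preserves that equation. So (2) forces $\langle u,d_y\rangle_D=0$. Then $\|d_y\|_D\le\|v\|_D$, which gives $d_y=O(\mu)$ and $s+d_s=O(\mu^2)$. □

We can now state the counterpart of [1, Theorem 9].

**Theorem 11.** *Assume (2), and let the centred starting point dominate a solution with degeneracy index $M_*$.*

*(i) If $\mu_\infty>0$ and $L=\lceil\log_2(\mu_0/\mu_\infty)\rceil$, then (PPC) stops after $O(M_*L)$ Newton systems, with an absolute implied constant. Here $M_*\le\sqrt n$, and (3) holds.*

*(ii) If $\mu_\infty=0$, the gap $\bar y^k\bar s^k$ and the residual $h-Q\bar y^k-R\bar s^k$ tend to $0$.*

*(iii) If $\mu_\infty=0$ and a strictly complementary solution exists, then $\mu_k\to0$ Q-quadratically.*

**Proof.** Items (i) and (ii) follow from Theorem 9.

For (iii), Lemma 10 shows that the trial point of STEP 4 equals $(y+O(\mu),\ \tau s+O(\mu^2))$, uniformly in $\tau\in(0,1]$. For small $\mu$ it has the same orientation as $(y,s)$. At the parameter $\tau\mu$, the quantities $\varphi$ and $G$ become $\tau\varphi$ and $\tau G$.

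Since $(y,s,\mu)\in\mathcal N_M(1/2)$, the gap and the weighted deficit of the trial point are at most $\tau G/2+O(\mu^2)$. The point is therefore admissible whenever $\tau\ge C'\mu$, for some constant $C'\ge1$. Hence the selected value satisfies $\tau\le2C'\mu$, and $\mu_{k+1}=O(\mu_k^2)$. □

## 5 Noisy right-hand sides

We return to the unscaled problem, with $n\ge2$. Fix matrices $Q,R$ satisfying (2), a vector $\bar h$ and a start $y^0=s^0=\zeta e$. Let $h=\bar h+\eta$, where the $\eta_i$ are independent. We consider two models:

- each $\eta_i$ is uniform on $[-\alpha,\alpha]$, and $\|\cdot\|$ denotes the 1-norm;
- each $\eta_i$ is centred Gaussian with variance $\alpha^2$, and $\|\cdot\|$ denotes the 2-norm.

Writing $Q_j,R_j$ for the columns, the *relative noise level* is

$$\delta=\min\Big\{1,\ \frac{\alpha}{\zeta\max_j\|Q_j-R_j\|}\Big\}.$$

Let $\gamma_j$ be the minimum of $(y_j+s_j)/\zeta$ over the solutions of (LCP), with $\gamma_j=+\infty$ if there are none.

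**Lemma 12.** *For every $j$ and every $\gamma>0$, $\ \mathbb P(\gamma_j\le\gamma)\le\gamma/\delta$.*

**Proof.** Let $v=Q_j-R_j$, and let $Z$ be the set of right-hand sides for which $\gamma_j\le\gamma$. This set is semialgebraic, hence measurable.

Take solutions for $h$ and for $h+\tau v$, with $\tau>0$, and let $(\Delta y,\Delta s)$ be the second minus the first. With $e_j$ the $j$th unit vector,

$$Q(\Delta y-\tau e_j)+R(\Delta s+\tau e_j)=0.$$

Complementarity gives $\Delta y^T\Delta s\le0$, so (2) yields $\Delta y_j-\Delta s_j\ge\tau$. It follows that, for $\tau>2\gamma\zeta$, the sets $Z+k\tau v$, $k=0,1,\dots$, are disjoint.

Let $Z'$ be their union. Then

$$\mathbb P(h\in Z)=\mathbb P(h\in Z')-\mathbb P(h\in Z'+\tau v).$$

The right side is at most the total variation distance between the laws of $\eta$ and $\eta+\tau v$. In both models this distance is at most $\tau\|v\|/(2\alpha)$. Letting $\tau$ decrease to $2\gamma\zeta$ proves the claim. □

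**Theorem 13.** *In either noise model, let $\mathcal E$ be the event that $(\zeta e,\zeta e)$ dominates a solution. Count costs as zero outside $\mathcal E$, and put*

$$M_0=\Big(\frac{n\ln(1+n)}\delta\Big)^{1/3}.$$

*(i) For $\mu_\infty>0$, the expected number of Newton systems solved by (PPC) is $O(M_0L)$.*

*(ii) Run (PPC) with $\mu_\infty=0$. After each orientation in STEP 1, solve $Qy=h$ if $Q$ is nonsingular, and return $(y,0)$ if $y\ge0$. On $\mathcal E$, this almost surely returns an exact solution. The expected number of linear systems is $O(M_0\log(n/\delta))$.*

**Proof.** By Lemma 12, each $\gamma_j$ is stochastically larger than a uniform variable on $[0,\delta]$. Hence $X=\sum_j(1+M_0\gamma_j)^{-1}$ satisfies

$$\mathbb EX\le\frac{n\ln(1+M_0\delta)}{M_0\delta}\le M_0^2 .$$

On $\mathcal E$ we have $\ell_j^*\ge\gamma_j$, so $M_*\le\max\{M_0,\sqrt X\}$. This maximum has second moment at most $2M_0^2$. Item (i) now follows from Theorem 11.

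For (ii), put $\gamma=\min\{1,\gamma_1,\dots,\gamma_n\}$, which is almost surely positive. We work on $\mathcal E$, in the scaled variables. Suppose that $s_j^*>0$ for some $j$ in the orientation of the current iterate. By (8),

$$y_j\le3G/\gamma,\qquad \varphi(y_j)\le y_j+c_j\le4G/\gamma.$$

If $G<\epsilon^5\gamma^2/(24M^2)$, then $My_j\le1$, and

$$U/2\le y_j\varphi(y_j)\le12G^2/\gamma^2<U/2,$$

a contradiction. Since $M\le3\sqrt n$, after $O(\log(n/\gamma))$ iterations we have $s^*=0$ and $Qy^*=h$ in the current orientation.

There are finitely many oriented matrices $Q$, and almost surely $h$ lies in the range of none of the singular ones. The added test therefore returns the solution.

Finally, $\mathbb P(\gamma\le t)\le nt/\delta$ implies $\mathbb E\log^2(n/\gamma)=O(\log^2(n/\delta))$. The Cauchy-Schwarz inequality, with the second moment bound above, gives (ii). □

As an example, consider (1). Assume that $\|q\|_\infty$ and the absolute row and column sums of $K$ are bounded by a constant. Add uniform noise of amplitude $\alpha\le1$ to both groups of equations. The perturbed box is nonempty and contained in $[-\frac32,\frac32]^m$, so a solution exists and its entries are bounded by a constant. Thus $\mathcal E$ always holds for a constant $\zeta$, and $\delta=\Omega(\alpha)$. For fixed $\alpha$, an exact solution costs $O(n^{1/3}\log^{4/3}n)$ linear systems in expectation, even if $K$ is singular or skew-symmetric.

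## 6 Concluding remarks

Under the domination hypothesis of [1], the number of Newton systems falls from $O(n\sqrt nL)$ to $O(M_*L)$, while global convergence and the quadratic rate are retained. The bound never exceeds $O(\sqrt nL)$. It is $o(\sqrt n)L$ whenever all but $o(n)$ pairs of the dominated solution satisfy $\ell_j^*\gg n^{-1/2}$.

Two limitations should be noted. Theorem 13 needs noise in every component of $h$. Noise in the pixels of an image alone perturbs (1) within a proper subspace, so for that model only Theorem 11 applies. Also, the absolute constants in our proofs are large, and we make no claim about numerical performance.

## References

[1] C. Pola and C. A. Sagastizábal. An infeasible predictor-corrector interior point method applied to image denoising. Research Report 3205, INRIA, 1997.

[2] F. A. Potra. An $O(nL)$ infeasible-interior-point algorithm for LCP with quadratic convergence. *Annals of Operations Research*, 62, 1996.

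[3] Y. Ye and K. Anstreicher. On quadratic and $O(\sqrt nL)$ convergence of a predictor-corrector algorithm for LCP. *Mathematical Programming*, 62, 1993.

[4] Y. Ye. On homogeneous and self-dual algorithms for LCP. *Mathematical Programming*, 76, 1997.

[5] Y. T. Lee and A. Sidford. Path finding methods for linear programming. *FOCS*, 2014.

[6] A. Mądry. Navigating central path with electrical flows: from flows to matchings, and back. *FOCS*, 2013.

[7] A. Vladu. Breaking the barrier of self-concordant barriers: faster interior point methods for M-matrices. *STOC*, 2025.

[8] P. Christiano, J. A. Kelner, A. Mądry, D. A. Spielman and S.-H. Teng. Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. *STOC*, 2011.

[9] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford and K. Tian. Acceleration with a ball optimization oracle. *NeurIPS*, 2020.

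[10] Y. Ye. Toward probabilistic analysis of interior-point algorithms for linear programming. *Mathematics of Operations Research*, 19, 1994.

[11] J. Dunagan, D. A. Spielman and S.-H. Teng. Smoothed analysis of condition numbers and complexity implications for linear programming. *Mathematical Programming*, 126, 2011.

[12] S. Mizuno, M. J. Todd and Y. Ye. On adaptive-step primal-dual interior-point algorithms for linear programming. *Mathematics of Operations Research*, 18, 1993.

[13] S. Jiang, R. Kyng and G. Zöcklein. Solving linear programs in truly matrix multiplication time. arXiv:2612.24403, 2026.

[14] C. W. Carroll. The created response surface technique for optimizing nonlinear, restrained systems. *Operations Research*, 9, 1961.

[15] R. T. Rockafellar. Monotone operators and the proximal point algorithm. *SIAM Journal on Control and Optimization*, 14, 1976.

[16] B. Halpern. Fixed points of nonexpanding maps. *Bulletin of the American Mathematical Society*, 73, 1967.

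[17] Yu. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

[18] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 35, 2006.

[19] R. T. Rockafellar. On the maximality of sums of nonlinear monotone operators. *Transactions of the American Mathematical Society*, 149, 1970.
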